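\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{lemma}{\sc Lemma}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{proposition}{\sc Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{\sc Assumption}

\def\cX{\mathcal{X}}
\def\cN{\mathcal{N}}
\def\cE{\mathcal{E}}
\def\cG{\mathcal{G}}
\def\E{\mathbb{E}}
\def\R{\mathbb{R}}
\def\tl{\widetilde{\ell}}
\DeclareMathOperator{\Var}{Var}

\title{In-Context Uncertainty Quantification from the Mean Functional Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pretraining with squared loss targets the mean functional, which sends a context and a query to the posterior mean of the response. We ask whether this functional also determines the uncertainty about a new task when neither the task prior nor the noise density is known. We classify all pairs of additive-noise regression models that share a mean functional, for integrable priors on continuous functions and positive continuous noise densities that vanish at infinity. The functional determines the prior and every posterior distribution, with exactly two exceptions. One is a Gaussian process with Gaussian noise. The other is a random intercept model in which both the intercept and the noise have densities proportional to $\exp(-\kappa\cosh\omega y)$. In each exception, exactly one positive number is lost. Outside them, a Bayesian model whose point predictions are optimal is automatically calibrated. For bounded smooth tasks and Gaussian noise of unknown variance, we further show that one context length suffices unless the tasks differ only by constants, and we give explicit formulas for the noise variance and the predictive density.
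\end{abstract}

\section{Introduction}
An in-context learner is trained on many tasks and then predicts on a new one from a few examples. For regression it is usually trained by least squares \citep{garg2022}, so its target is the posterior mean of the response given the context \citep{wakayama2026}. \citet{shang2026} recently made this \emph{mean functional} $M_*$ the parameter of a nonparametric problem. In their model the task $f$ has an unknown prior, and the additive noise has an unknown law. They estimate $M_*$ by measure-indexed kernel ridge regression and construct confidence intervals for its values.

Such an interval describes the error left by pretraining. A user also needs to know how far the new task may be from $M_*$ given a finite context. The prediction interval of \citet{shang2026} covers the regime in which this discrepancy is negligible and the noise is normal. We ask whether, in general, the missing information is already contained in $M_*$. Their two examples suggest that it is not. If all tasks coincide, $M_*$ says nothing about the noise. In the latent Gaussian process model, multiplying the covariance function and the noise variance by the same constant leaves $M_*$ unchanged but rescales every credible interval.

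We show that these examples are misleading. Theorem~\ref{thm:main} lists all pairs of models with the same mean functional. The two models have identical priors and posteriors, except in the Gaussian case just described and in one non-Gaussian case, built from the hyperbola distribution of \citet{bn1978}. The noise density need not be differentiable, and the values of $f$ may have discrete or singular laws. Consequently, optimality for squared loss implies calibration, and approximate optimality implies approximate calibration (Corollary~\ref{cor:calibration}). Theorem~\ref{thm:single} is a constructive counterpart for Gaussian noise. It reads the unknown noise variance from a differential equation that $M_*$ satisfies at a single context length.

The closest earlier results fix either the noise or the form of the estimator. For \emph{known} Gaussian noise, Tweedie's formula \citep{robbins1956} shows that the posterior mean determines the prior and all posterior moments; see \citet{dytso2021}, and \citet{manor2023} for the use of this fact with trained denoisers. Classical characterization theorems identify the model when the Bayes or Pitman estimator is \emph{linear} \citep{kagan1973,diaconis1979}. \citet{rukhin1978} described the models whose Bayes estimator does not depend on the choice of an even loss. Like our two exceptions, these have symmetric posteriors and two-dimensional sufficient statistics. Under regularity conditions, the maximum likelihood estimator of location determines the density up to a power \citep{duerinckx2014}, and powers of the density also appear midway through our proof. We know of no earlier classification in which the prior, the noise and the form of the posterior mean are all unspecified, even for a scalar location parameter.

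Our proof turns equality of mean functionals into a detailed balance condition for collisions of two particles. In the two exceptional cases, this condition is the subject of the Darmois--Skitovich theorem and, after a change of variables, of a conjecture of \citet{croydon2020}. The latter was proved by \citet{bao2021} for smooth densities and by \citet{letac2022} in general. Here the collision rule is itself unknown, and most of the work lies in excluding all other rules.

Section~\ref{sec:model} sets up the problem and states the balance condition. Section~\ref{sec:results} presents the two theorems and the exceptional models. Section~\ref{sec:proofs} contains the proofs.

\section{In-Context Learning with Unknown Prior and Noise}\label{sec:model}
Let $\mu$ be a probability measure on $\cX\subseteq\R^d$. A task is a random function $f$ with law $F$, observed through
\[
Y_i=f(X_i)+\varepsilon_i,\qquad i\ge1,
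\]
where $X_i\sim\mu$, the $\varepsilon_i$ have density $p$, and $f,X_1,\varepsilon_1,X_2,\varepsilon_2,\ldots$ are independent. We call $(F,p)$ a \emph{model} if the following two assumptions hold.

\begin{assumption}\label{A1}
$\cX$ is connected, $\mu$ charges every nonempty relatively open subset of $\cX$, and $f$ has continuous paths with $\E\|f\|_\infty<\infty$.
\end{assumption}
The condition on $f$ is met in the setting of \citet{shang2026}, where $f$ has a square-integrable norm in an RKHS with bounded kernel, whenever that kernel is continuous.

\begin{assumption}\label{A2}
The density $p$ is continuous and positive, has mean zero, and tends to zero at $\pm\infty$.
\end{assumption}
This allows Laplace and Student noise, as well as skewed and multimodal noise. Positivity ensures that every context is possible under every model.

For a context $D=((x_1,y_1),\ldots,(x_n,y_n))$, the posterior and the mean functional are
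\[
F^D(df)\propto\prod_{i=1}^np(y_i-f(x_i))\,F(df),\qquad M_{F,p}(D,x)=\int f(x)\,F^D(df).
\]
They depend on $D$ only through its length and its empirical measure. We write $M_*=M_{F,p}$ for the true model. For a working model $(G,q)$, let $G^D$ be the posterior computed with $q$. The excess squared loss of its predictions at length $n$ is
\[
\cE_n(G,q)=\E\big|M_{G,q}(D_n,X_{n+1})-M_*(D_n,X_{n+1})\big|^2,
\]
where $D_n=((X_i,Y_i))_{i\le n}$ is drawn from the true model. Both functionals are continuous and the data have full support. Hence $\cE_n(G,q)=0$ if and only if they agree at every context of length $n$ and every query.

Fix a set $\cN$ of positive integers with $\sum_{n\in\cN}1/n=\infty$, for example all lengths beyond some point. We call two models \emph{mean-equivalent} if their mean functionals agree at every length in $\cN$. The next lemma removes the contexts from this definition.

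\begin{lemma}\label{lem:balance}
Let $f\sim F$ and $g\sim G$ be independent, and let $\cG$ be the $\sigma$-field generated by the variables $p(y-f(x))\,q(y-g(x))$, $(x,y)\in\cX\times\R$. The models $(F,p)$ and $(G,q)$ are mean-equivalent if and only if
\begin{equation}\label{eq:balance}
\E[f(x)-g(x)\mid\cG]=0\quad\text{for every }x\in\cX.
\end{equation}
In that case their mean functionals agree at every length $n\ge0$.
\end{lemma}

To interpret (\ref{eq:balance}), regard $a=f(x)$ and $b=g(x)$ as the velocities of two particles. If $p$ is Gaussian and $q\propto p^t$, the function $p(\cdot-a)q(\cdot-b)$ records exactly $a+tb$ and $a^2+tb^2$. These are the quantities conserved in an elastic collision of masses $1$ and $t$, and (\ref{eq:balance}) implies that such a collision preserves the law of $(a,b)$. Other noise densities give other conservation laws.

\section{Identification of the Posterior}\label{sec:results}
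\subsection{Classification of Mean-Equivalent Models}
For $\kappa,\omega>0$, let $h_{\kappa,\omega}(y)\propto\exp(-\kappa\cosh\omega y)$ be the hyperbola density. We say that $f$ is a \emph{random intercept} if $f=f_*+\theta$ for a deterministic function $f_*$ and a real random variable $\theta$.

\begin{theorem}\label{thm:main}
Two models $(F,p)$ and $(G,q)$ are mean-equivalent if and only if one of the following holds.
\begin{enumerate}
\item[(a)] $G=F$, and $(q/p)(y-f(x))$ is $F$-almost surely constant for each $(x,y)$. In this case $G^D=F^D$ for every context $D$.
\item[(b)] For some positive $t\ne1$, the noise laws are $N(0,\sigma^2)$ and $N(0,\sigma^2/t)$, and the priors are Gaussian processes with a common mean and covariance functions $C_*\not\equiv0$ and $C_*/t$.
\item[(c)] For some positive $t\ne1$, the noise densities are $h_{\kappa,\omega}$ and $h_{t\kappa,\omega}$, and the tasks are random intercepts with a common $f_*$ and intercept densities $h_{\kappa_0,\omega}$ and $h_{t\kappa_0,\omega}$.
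\end{enumerate}
\end{theorem}

In case (a), every difference of two support points of $f(x)$ is a period of $q/p$. Unless all these differences lie in one lattice, it follows that $q=p$, so the predictive law of the response is identified too. The example in which all tasks coincide is the extreme lattice case.

No finite set of lengths can replace $\cN$. Take $p(y)\propto\operatorname{sinc}^4(y)+\operatorname{sinc}^4(\sqrt2y)$, where $\operatorname{sinc}y=(\sin y)/y$. This density satisfies Assumption~\ref{A2}, and its Fourier transform is supported in $[-6,6]$. For $W>6(n+1)$, $k\le n$ and $j=0,1$, the function $\theta^jp(\theta)\prod_{i\le k}p(y_i-\theta)$ is therefore orthogonal to $\cos W\theta$. So, under noise $p$, the intercept densities $p(\theta)$ and $p(\theta)(1+\cos W\theta)$ give the same mean functional at all lengths up to $n$.

Call $(F,p)$ \emph{exceptional} if it has the form in (b) or (c). A prior supported on a bounded set of functions is never exceptional.

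\begin{corollary}\label{cor:calibration}
Suppose that the true model is not exceptional.
\begin{enumerate}
\item[(i)] If $\cE_n(G,q)=0$ for all $n\in\cN$, then every credible set for $f$ computed from $(G,q)$ has exactly its nominal probability conditionally on the context, at every length.
\item[(ii)] Let $\cX$ be compact. Let $(G_k)$ be tight in $C(\cX)$ with $\sup_k\int\|g\|_\infty^2\,dG_k<\infty$, and let $(q_k)$ lie in a sup-norm compact set of densities satisfying Assumption~\ref{A2}. If $\cE_n(G_k,q_k)\to0$ for each $n\in\cN$, then $G_k^D\to F^D$ weakly for every $D$.
\end{enumerate}
\end{corollary}

Thus a Bayesian model fitted only by least squares on held-out responses also learns the posterior, provided that its excess loss vanishes. Part (ii) rests on compactness and gives no rate.

\subsection{Explicit Recovery from One Context Length}
For Gaussian noise, the dependence of $M_*$ on the design points can take the place of its dependence on the length. Fix $n\ge2$. For a context $D$ of length $n-1$, let $D\cup(x,y)$ be the context with $(x,y)$ appended, and define
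\[
U(x,y)=M_*(D\cup(x,y),x)-y,\qquad V(x,y)=\nabla_{x'}M_*(D\cup(x,y),x')\big|_{x'=x}.
\]
Both functions involve $M_*$ at length $n$ only.

\begin{theorem}\label{thm:single}
Let $\cX$ be open and connected, and let the noise be $N(0,\sigma^2)$. Suppose that $f$ is continuously differentiable with $\|f\|_\infty+\|\nabla f\|_\infty\le L$ almost surely. Then, for every $D$,
\begin{equation}\label{eq:pde}
\nabla_xU+\partial_y(UV)+\sigma^2\partial_y^2V=0.
\end{equation}
If $f$ is not a random intercept, there are a context $D$ and a field $\zeta\in C_c^\infty(\cX\times\R;\R^d)$ with $\int V\cdot\partial_y^2\zeta\,dx\,dy\ne0$. For any such pair,
\begin{equation}\label{eq:sigma}
\sigma^2=\frac{\int U\,(\operatorname{div}_x\zeta+V\cdot\partial_y\zeta)\,dx\,dy}{\int V\cdot\partial_y^2\zeta\,dx\,dy}.
\end{equation}
If $f$ is a random intercept, there is a model with the same bound $L$ and noise $N(0,\sigma^2/2)$ that has, at length $n$, the same mean functional and half the posterior variance.
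\end{theorem}

Once $\sigma^2$ is known, Tweedie's formula shows that the density of the response at $x$, given any context of length $n-1$, is proportional to
\[
\exp\Big(\sigma^{-2}\int_0^yU(x,s)\,ds\Big).
\]
Its quantiles give prediction intervals with exact conditional coverage. Formula (\ref{eq:sigma}) is also stable. For a fixed model, $D$ and $\zeta$, uniform errors of size $\delta\to0$ in $U$ and $V$ on the support of $\zeta$ change its right side by $O(\delta)$.

\subsection{Example: The Two Exceptional Models}\label{sec:example}
Write $r_i=y_i-f_*(x_i)$, where $f_*$ is the prior mean. In the latent Gaussian process model,
\[
M_*(D,x)=f_*(x)+\mathbf C_x^\top(\mathbf C+\sigma^2\mathbf I)^{-1}\mathbf r,\qquad \mathbf C=[C_*(x_i,x_j)]_{i,j},\quad \mathbf C_x=(C_*(x_i,x))_i.
\]
As is familiar from kriging, this is unchanged when $C_*$ and $\sigma^2$ are divided by $t$. A nominal $1-\alpha$ interval from the rescaled model has coverage $\mathbb P(|N(0,1)|\le z_{1-\alpha/2}/\sqrt t)$, which can be any number in $(0,1)$.

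In case (c), put $A_\pm=\kappa_0+\kappa\sum_ie^{\pm\omega r_i}$. The posterior density of the intercept is proportional to $\exp\{-(A_-e^{\omega\theta}+A_+e^{-\omega\theta})/2\}$. This is a translate of a hyperbola density with concentration $\sqrt{A_+A_-}$, and its center gives
\[
M_*(D,x)=f_*(x)+\frac1{2\omega}\log\frac{\kappa_0+\kappa\sum_ie^{\omega r_i}}{\kappa_0+\kappa\sum_ie^{-\omega r_i}}.
\]
Multiplying $\kappa_0$ and $\kappa$ by $t$ multiplies the concentration by $t$ and leaves this nonlinear predictor unchanged. The conserved quantities are now $e^{\pm\omega a}+te^{\pm\omega b}$, those of a relativistic elastic collision with rapidities $\omega a$ and $\omega b$. The two exceptions thus correspond to the equilibria of a classical and a relativistic gas on the line.

\section{Appendix: Proofs}\label{sec:proofs}
We use two classical results; see \citet{kagan1973}. The Darmois--Skitovich theorem says that if two linear forms in independent variables $a,b$ are independent and all four coefficients are nonzero, then $a$ and $b$ are Gaussian. Marcinkiewicz's theorem says that a law whose cumulant generating function is a polynomial is Gaussian. In both, a point mass counts as Gaussian.

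\subsection{Proof of Lemma \ref{lem:balance}}
For $z=(x,y)$, let $L_z=p(y-f(x))q(y-g(x))$, so that $0<L_z\le C$ for a constant $C$. The two mean functionals agree at $(D,x)$ exactly when $\Xi=(f(x)-g(x))\prod_{z\in D}L_z$ has mean zero. Thus (\ref{eq:balance}) implies agreement at every length.

For the converse we argue as in the M\"untz--Sz\'asz theorem. Fix $D$ of length $k\ge0$ and a point $z_0$. The function $s\mapsto\E[\Xi(L_{z_0}/C)^s]$ is bounded and holomorphic on $\operatorname{Re}s>0$, and it vanishes at $n-k$ for all $n\in\cN$ with $n>k$. These zeros violate the Blaschke condition $\sum_j\operatorname{Re}s_j/(1+|s_j|^2)<\infty$, so the function is identically zero. Letting $s\downarrow0$ gives $\E\Xi=0$. The finite products of the $L_z$ form a multiplicative class generating $\cG$, and (\ref{eq:balance}) follows from the monotone class theorem. \qed

\subsection{The Scalar Problem}
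Put $\ell=\log p$ and $\tl=\log q$, write $\ell_a=\ell(\cdot-a)$ and $\tl_b=\tl(\cdot-b)$, and let
\[
\Phi(a,b)=\ell_a+\tl_b\in C(\R).
\]
Both $\ell$ and $\tl$ are bounded above and tend to $-\infty$ at $\pm\infty$. Hence $\Phi$ is continuous and proper for locally uniform convergence, and it maps closed sets to closed sets. Two distinct points with the same image are said to \emph{collide}. Colliding points differ in both coordinates, because $\ell$ and $\tl$ are not periodic.

Call two laws $P,Q$ on $\R$ with finite means \emph{balanced} if $\E[a-b\mid\Phi(a,b)]=0$ for $(a,b)\sim P\otimes Q$. This subsection proves the following result.

\begin{proposition}\label{prop:scalar}
If $P,Q$ are balanced, then one of the following holds, with $0<t\ne1$ in the last two cases.
\begin{enumerate}
\item[(i)] $P=Q$, and $\ell_a-\tl_a$ is the same function for all $a$ in the support of $P$.
\item[(ii)] $p$ is Gaussian, $q\propto p^t$, $P=N(a_0,s^2)$ and $Q=N(a_0,s^2/t)$, with $s>0$.
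\item[(iii)] $p=h_{\kappa,\omega}$, $q\propto p^t$, and $P,Q$ have densities $h_{\kappa_0,\omega}(\cdot-a_0)$ and $h_{t\kappa_0,\omega}(\cdot-a_0)$.
\end{enumerate}
\end{proposition}

\subsubsection{Supports}
\begin{lemma}\label{lem:support}
Balanced laws have the same support $S$. If $S$ has no accumulation point, then (i) holds. If $s_0$ is an accumulation point of $S$, then every neighborhood of $(s_0,s_0)$ contains two colliding points.
\end{lemma}

\begin{proof}
Throughout, $\pi$ is a finitely supported signed measure on $\R$, and $\pi(\varphi)=\int\varphi\,d\pi$.

\emph{Step 1: isolating a point.} For every $s\in\R$ and $\epsilon>0$, there is a probability measure $\pi$ with
\begin{equation}\label{eq:peak}
\pi(\ell_s)>\sup_{|a-s|\ge\epsilon}\pi(\ell_a).
\end{equation}
To see this, note that the functions $e_{y,j}(a)=\max\{\ell_a(y)-\ell_s(y),-j\}$, for $y\in\R$ and $j\ge1$, are continuous on the compact set $K=\{|a-s|\ge\epsilon\}\cup\{\infty\}$. A convex combination that is negative throughout $K$ yields (\ref{eq:peak}). If there is none, the Hahn--Banach theorem gives a probability measure $\nu$ on $K$ with $\nu(e_{y,j})\ge0$ for all $y,j$. Letting $j\to\infty$ shows that $\nu\{\infty\}=0$ and $\int(\ell_a(y)-\ell_s(y))\,\nu(da)\ge0$. By Jensen's inequality,
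\[
\int\sqrt{p(y-a)p(y-s)}\,\nu(da)\ge p(y-s)\quad\text{for all }y.
\]
Integrating over $y$ gives a contradiction, since $\int\sqrt{p(y-a)p(y-s)}\,dy<1$ for $a\ne s$.

\emph{Step 2: faces.} Let $\Sigma=\operatorname{supp}P\times\operatorname{supp}Q$. A \emph{fiber} is a nonempty intersection of $\Sigma$ with a level set of $\Phi$. We claim that
\begin{equation}\label{eq:fiber}
\text{every fiber meets both $\{a\le b\}$ and $\{a\ge b\}$.}
\end{equation}
Let $\mathcal U$ be the complement of the closed set $\Phi(\Sigma\cap\{a\le b\})$. If a fiber missed $\{a\le b\}$, then $\Sigma\cap\Phi^{-1}(\mathcal U)$ would be a nonempty relatively open subset of $\Sigma$ on which $a>b$. This would give $\E[(a-b)\mathbf 1_{\mathcal U}(\Phi)]>0$, contrary to balance. The other half is symmetric.

A \emph{face} is a nonempty compact product $A\times B\subseteq\Sigma$ that is a union of fibers. The maximizers of $\pi(\Phi(a,b))=\pi(\ell_a)+\pi(\tl_b)$ over a face form a face. So do the maximizers over $\Sigma$ when $\pi$ is a probability measure.

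Starting from any face, maximize $\Phi(a,b)(y)$ successively for each rational $y$. The intersection of the resulting nested faces is both a product and a single fiber. It is therefore a single point, which lies on the diagonal by (\ref{eq:fiber}). So every face meets the diagonal.

Given $s\in\operatorname{supp}P$, apply this to the face of maximizers of the measure in (\ref{eq:peak}). It shows that $\operatorname{supp}Q$ meets $(s-\epsilon,s+\epsilon)$. Since $\epsilon$ is arbitrary and the roles of the two laws can be exchanged, the supports coincide. The same argument inside a face $A\times B$ gives $A=B$.

For a probability measure $\pi$, write $A_\pi\times A_\pi$ for its face of maximizers over $\Sigma$. Along a segment $\pi_\tau=(1-\tau)\pi_0+\tau\pi_1$, the sets $A_{\pi_\tau}$ are uniformly bounded and upper semicontinuous in $\tau$.

\emph{Step 3: discrete support.} Suppose that $S$ has no accumulation point. For $a,b\in S$, write $a\sim b$ if $\ell_a-\tl_a=\ell_b-\tl_b$ and $P\{a\}/Q\{a\}=P\{b\}/Q\{b\}$. If $a\ne b$ and $\{a,b\}^2$ is a face, then by (\ref{eq:fiber}) the fiber of $(a,b)$ is $\{(a,b),(b,a)\}$. Balance on this fiber gives $a\sim b$.

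For any face $A\times A$, the set $A$ is finite, and by Step 1 the functions $\ell_a$, $a\in A$, are the vertices of a polytope. Every linear functional on their span is given by a signed $\pi$, so each edge yields a two-point face. The edge graph of a polytope is connected, so all points of $A$ are equivalent.

For arbitrary $a,b\in S$, choose $\pi_0,\pi_1$ with $A_{\pi_0}=\{a\}$ and $A_{\pi_1}=\{b\}$. Discreteness gives $A_{\pi_{\tau'}}\subseteq A_{\pi_\tau}$ for $\tau'$ near $\tau$. The equivalence class containing $A_{\pi_\tau}$ is thus locally constant, so $a\sim b$. This proves (i).

\emph{Step 4: an accumulation point.} Choose $\pi_0$ satisfying (\ref{eq:peak}) for $(s_0,\epsilon)$. If $A_{\pi_0}=\{s\}$ with $s$ isolated in $S$, choose $\pi_1$ satisfying (\ref{eq:peak}) for $(s_0,|s-s_0|)$. Every $\pi_\tau$ then satisfies (\ref{eq:peak}) for $(s_0,\epsilon)$. The sets $A_{\pi_\tau}$ cannot all be isolated singletons, since they would be constant in $\tau$, whereas $s\notin A_{\pi_1}$.

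In either case, some $A_\pi\subset(s_0-\epsilon,s_0+\epsilon)$ contains two points or equals $\{s\}$ with $s$ not isolated. If it contains two points, $A_\pi\times A_\pi$ contains a collision by (\ref{eq:fiber}). Otherwise, take $a_k\to s$ in $S\setminus\{s\}$. By (\ref{eq:fiber}), $(a_k,s)$ collides with some $(a_k',b_k')\in\Sigma$. The values $\pi(\Phi(a_k',b_k'))$ tend to the maximum, so $(a_k',b_k')\to(s,s)$.
\end{proof}

\subsubsection{Possible collision rules}
For the rest of the proof of Proposition~\ref{prop:scalar}, we assume that $S$ has an accumulation point $s_0$. The following lemma will be used twice.

\begin{lemma}\label{lem:ode}
Let $0<t\ne1$, and let $a_k,b_k,a_k',b_k'\to s$ with $a_k\ne a_k'$. There is a nonzero vector $(\gamma_1,\gamma_2,\gamma_3)$ such that $\sum_{j=1}^3\gamma_j\varphi^{(j)}(s)=0$ whenever $\varphi$ is $C^3$ near $s$ and $\varphi(a_k)+t\varphi(b_k)=\varphi(a_k')+t\varphi(b_k')$ for all large $k$.
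\end{lemma}

\begin{proof}
The measure $\nu_k=\delta_{a_k}-\delta_{a_k'}+t(\delta_{b_k}-\delta_{b_k'})$ is nonzero because $t\ne1$. List the four points as $z_1,\ldots,z_4$, with repetitions allowed. Newton's interpolation formula gives
\[
\nu_k(\varphi)=\sum_{j=1}^3\gamma_{kj}\,\varphi[z_1,\ldots,z_{j+1}],\qquad\gamma_{kj}=\int\prod_{i\le j}(z-z_i)\,\nu_k(dz).
\]
There is no constant term because $\nu_k(1)=0$. The $\gamma_{kj}$ are not all zero, since a nonzero measure on at most four points cannot annihilate every cubic. Normalize them, pass to a convergent subsequence, and use $\varphi[z_1,\ldots,z_{j+1}]\to\varphi^{(j)}(s)/j!$.
\end{proof}

We also need a reformulation of balance. Suppose that the level sets of $\Phi$ are the orbits of a continuous involution $\iota(a,b)=(a',b')$. Suppose that $\iota$ fixes each diagonal point and sends $u=a-b$ to $a'-b'=\psi(u)$, with $u\psi(u)<0$ for $u\ne0$. If a bounded Borel function $\varphi$ vanishes outside $\{u>0\}$, or outside $\{u<0\}$, we may test balance against $\varphi+\varphi\circ\iota$, which is a Borel function of $\Phi$. This gives $\E[|u|\varphi]=\E[|u|\,\varphi\circ\iota]$, and the identity extends to all Borel $\varphi\ge0$. Replacing $\varphi$ by $\varphi/|u|$ off the diagonal yields
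\begin{equation}\label{eq:inv}
\E[\varphi(a,b)]=\E[J(u)\varphi(a',b')],\qquad J(u)=-u/\psi(u),\quad J(0)=1.
\end{equation}

By Lemma~\ref{lem:support}, there are colliding points $(a_k,b_k)$ and $(a_k',b_k')$ tending to $(s_0,s_0)$. They satisfy
\[
t_k\,\frac{\ell_{a_k}-\ell_{a_k'}}{a_k-a_k'}=\frac{\tl_{b_k'}-\tl_{b_k}}{b_k'-b_k},\qquad t_k=\frac{a_k-a_k'}{b_k'-b_k}.
\]
The difference quotients converge as distributions to $-\ell'(\cdot-s_0)$ and $-\tl'(\cdot-s_0)$, which are nonzero. Hence $t_k$ has a finite limit $t$, and $\tl=t\ell+\text{const}$. The behavior at infinity forces $t>0$. Thus $q\propto p^t$.

\emph{The case $t=1$.} Here $p=q$, and we claim that the only collisions are swaps. Suppose that $\ell_a+\ell_b=\ell_{a'}+\ell_{b'}$ for two different unordered pairs. These pairs have no common element, so we may assume that $a\le b$, $a'\le b'$ and $a<a'$. The function
\[
k_0=\mathbf 1_{[a,\infty)}+\mathbf 1_{[b,\infty)}-\mathbf 1_{[a',\infty)}-\mathbf 1_{[b',\infty)}
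\]
is nonzero and compactly supported, and $k_0*\ell$ is constant. If $b<b'$, then $k_0\ge0$ and $k_0*\ell\to-\infty$, a contradiction.

Otherwise $k_0=\mathbf 1_{[a,a')}-\mathbf 1_{[b',b)}$. Choose $s\in\R$ with $\int e^{-sz}k_0(z)\,dz=0$, and put $k_1(y)=e^{sy}\int_{-\infty}^ye^{-sz}k_0(z)\,dz$. This function is nonnegative, nonzero and compactly supported, so $k_1*\ell\to-\infty$ at both ends. But $(k_1*\ell)'-s(k_1*\ell)=k_0*\ell$ is constant, which makes $k_1*\ell$ monotone. This contradiction proves the claim. Now (\ref{eq:inv}) says that $P\otimes Q=Q\otimes P$, so (i) holds.

\emph{The case $t\ne1$.} Exchanging the two models if necessary, assume that $t>1$. Apply Lemma~\ref{lem:ode} to the functions $\varphi(a)=\int\ell(y-a)\zeta(y)\,dy$, $\zeta\in C_c^\infty(\R)$. It shows that $\ell'$ solves a nontrivial homogeneous linear differential equation with constant coefficients and order at most two. This holds as distributions, and hence classically.

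If the order is at most one, $\ell$ is monotone. If the characteristic roots are not real, $\ell$ takes some value on an unbounded set. If they are both positive or both negative, $\ell$ has a finite limit at one end. All of these are impossible. So either $p$ is Gaussian or, after reflecting the line if necessary,
\begin{equation}\label{eq:expfam}
\ell(-y)=C+A_1T_1(y)+A_2T_2(y),\qquad T_j(y)=e^{\omega_jy},\quad\omega_1>0\ge\omega_2,
\end{equation}
with the convention $T_2(y)=y$ when $\omega_2=0$. The limits at infinity show that $A_1A_2\ne0$ and that $\ell$ is strictly concave.

If $p$ is Gaussian, the level sets of $\Phi$ are the orbits of
\begin{equation}\label{eq:linear}
a'=a-\frac{2t}{1+t}u,\qquad b'=b+\frac{2}{1+t}u,
\end{equation}
and $\psi(u)=-u$. By (\ref{eq:inv}), $a'$ and $b'$ are independent. The Darmois--Skitovich theorem shows that $P$ and $Q$ are Gaussian. Balance gives equal means, and $\operatorname{Cov}(a',b')=0$ gives $\Var a=t\Var b$. This is (ii).

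It remains to treat (\ref{eq:expfam}). Knowing $\Phi(a,b)$ is then equivalent to knowing, for $j=1,2$,
\[
T_j(a)+tT_j(b)=(1+t)\,T_j(b+\chi_j(u)),\qquad\chi_j(u)=\frac1{\omega_j}\log\frac{e^{\omega_ju}+t}{1+t},
\]
where $\chi_2(u)=u/(1+t)$ if $\omega_2=0$. Put $\Psi=\chi_1-\chi_2$. Since $\chi_j'(u)=e^{\omega_ju}/(e^{\omega_ju}+t)$, the derivative $\Psi'(u)$ has the sign of $u$. Also $\Psi(0)=0$, $\Psi''(0)>0$, and $\Psi\to\infty$ at both ends. Therefore $\operatorname{sgn}(u)\sqrt{\Psi(u)}$ is an analytic diffeomorphism of $\R$. The level sets of $\Psi$ are thus $\{u,\psi(u)\}$, where $\psi$ is an analytic involution with $\psi'<0$, $\psi(0)=0$ and $\psi'(0)=-1$. It follows that (\ref{eq:inv}) holds with
\begin{equation}\label{eq:iota}
b'=b+\chi_1(u)-\chi_1(\psi(u)),\qquad a'=b'+\psi(u).
\end{equation}
This map $\iota$ is analytic, commutes with common translations of $a$ and $b$, and agrees with (\ref{eq:linear}) up to $O(u^2)$. Its Jacobian has absolute value $|\psi'(u)|$, and $J$ is analytic and positive.

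\subsubsection{Existence of densities}
\begin{lemma}\label{lem:smooth}
In case (\ref{eq:expfam}), $P$ and $Q$ have positive $C^4$ densities on a common open interval.
\end{lemma}

\begin{proof}
\emph{Step 1: a Gaussian limit at small scales.} Let $y_0$ be the mode of $p$, and put $H(a)=\ell(y_0)-\ell(y_0+s_0-a)$. This function is strictly convex, with minimum $H(s_0)=0$. Define probability measures $P_k\propto e^{-kH}P$ and $Q_k\propto e^{-tkH}Q$. Since $H(a)+tH(b)$ is a function of $\Phi$, they are balanced. In particular they satisfy (\ref{eq:inv}) and have a common mean $m_k$. Expectations in this proof refer to $P_k\otimes Q_k$.

Outside any neighborhood of $s_0$, the masses and fourth moments of $P_k$ and $Q_k$ decay exponentially in $k$. Hence $m_k\to s_0$ and $r_k^2:=\Var a+t\Var b\to0$. On the other hand, for each $\delta>0$, the set $\{H<\delta\}$ contains two disjoint closed intervals of positive $P$-measure. So $r_k^2\ge c_\delta e^{-\delta k}$ for some $c_\delta>0$.

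Use the coordinates $z=(v,w)=r_k^{-1}(a-m_k,\sqrt t(b-m_k))$, so that $v,w$ are independent and centered with $\E|z|^2=1$. Write $\iota_k$ and $J_k$ for $\iota$ and $J$ in these coordinates. Locally uniformly, with all derivatives, $J_k\to1$ and
\[
\iota_k\to O=\begin{pmatrix}-\lambda_1&\lambda_2\\ \lambda_2&\lambda_1\end{pmatrix},\qquad\lambda_1=\frac{t-1}{t+1},\quad\lambda_2=\frac{2\sqrt t}{t+1}.
\]
Here $\lambda_1,\lambda_2>0$ and $\lambda_1^2+\lambda_2^2=1$.

We next bound $K_k=\E(v^4+w^4)$, which is finite. By the two estimates above, the event $\{\Psi(u)>\epsilon\}$ contributes $o(1)$ to $K_k$ for each fixed $\epsilon>0$. Its complement is $\iota$-invariant. On it, $|\iota_k(z)-Oz|\le C|u||z|$ and $|J_k-1|\le C|u|$, with $|u|\le C\sqrt\epsilon$ for $\epsilon\le1$. Applying (\ref{eq:inv}) to $(v^4+w^4)\mathbf 1\{\Psi(u)\le\epsilon\}$ gives
\[
K_k\le o(1)+(\lambda_1^4+\lambda_2^4+C\sqrt\epsilon)K_k+12\lambda_1^2\lambda_2^2\,\E v^2\,\E w^2.
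\]
Since $\lambda_1^4+\lambda_2^4<1$, a small choice of $\epsilon$ shows that $K_k$ is bounded.

Along a subsequence, $(v,w)$ therefore converges in law to an independent centered pair with total variance one. By (\ref{eq:inv}) the limit is $O$-invariant. The Darmois--Skitovich theorem and invariance of the covariance show that both coordinates are $N(0,1/2)$. We keep to this subsequence.

\emph{Step 2: a recursion for Fourier transforms.} Choose $\delta>0$ such that $2\delta<\min(\lambda_1,\lambda_2)$ and $\vartheta:=\max(\lambda_1,\lambda_2)+2\delta<1$. Take smooth cutoffs $0\le\zeta,\zeta_0\le1$, with $\zeta$ supported in $(-1,1)$ and equal to one on $[-\vartheta,\vartheta]$, and with $\zeta_0\not\equiv0$ supported in $(-\delta,\delta)$. Put
\[
\widehat P_k(\xi)=\E[\zeta(v)e^{i\xi v}],\qquad\widehat Q_k(\xi)=\E[\zeta(w)e^{i\xi w}],\qquad N_k=\max(|\widehat P_k|,|\widehat Q_k|)\le1.
\]
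Write $(v',w')=\iota_k(z)$. Applying (\ref{eq:inv}) to $e^{i\xi v}\zeta(v)\zeta_0(w)$ gives
\[
\widehat P_k(\xi)=\E[e^{i\xi v'}\Theta_k(z)],\qquad\Theta_k=\zeta(v')\zeta_0(w')J_k/\E\zeta_0(w).
\]
For large $k$, each derivative of $\Theta_k$ is bounded uniformly in $k$, and its support lies in $\iota_k([-1,1]\times[-\delta,\delta])\subset(-\vartheta,\vartheta)^2$. We may thus insert the factor $\zeta(v)\zeta(w)$. Fourier inversion and independence yield
\[
\widehat P_k(\xi)=\int_{\R^2}\mathcal K(\xi,\eta)\widehat P_k(\eta_1)\widehat Q_k(\eta_2)\,d\eta,\qquad\mathcal K(\xi,\eta)=\frac1{4\pi^2}\int e^{i(\xi v'-\eta\cdot z)}\Theta_k(z)\,dz.
\]

Let $|\xi|\ge1$ and $\mathbf e=(-\lambda_1,\lambda_2)$. For large $k$ we have $|\nabla v'-\mathbf e|\le\delta/2$ on $[-1,1]^2$. If $|\eta-\xi\mathbf e|\ge\delta|\xi|$, the gradient of the phase has norm at least $|\eta-\xi\mathbf e|/2$, and all its derivatives are $O(|\eta-\xi\mathbf e|)$. Eight integrations by parts give $|\mathcal K|\le C|\eta-\xi\mathbf e|^{-8}$. On the remaining disc, $|\mathcal K|\le C$ and $\delta|\xi|\le|\eta_j|\le\vartheta|\xi|$ for $j=1,2$. The same argument applies to $\widehat Q_k$, with $\mathbf e=(\lambda_2,\lambda_1)$. Hence, with $C$ independent of large $k$,
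\begin{equation}\label{eq:recursion}
N_k(\xi)\le C\xi^2\sup_{\delta|\xi|\le|s|\le\vartheta|\xi|}N_k(s)^2+C\xi^{-6},\qquad|\xi|\ge1.
\end{equation}

\emph{Step 3: induction on the frequency.} By Step 1, $N_k$ converges locally uniformly to a rapidly decreasing function $N_\infty$. Fix $A>\max\{2C,\sup_\xi\xi^6N_\infty(\xi)\}$, and then $\xi_0\ge1$ with $CA\delta^{-12}\xi_0^{-4}\le1/2$. For all large $k$, the bound $\xi^6N_k(\xi)\le A$ holds on $|\xi|\le\xi_0$. If it holds on $|\xi|\le R$ with $R\ge\xi_0$, then (\ref{eq:recursion}) extends it to $|\xi|\le R/\vartheta$, because
\[
\xi^6N_k(\xi)\le CA^2\delta^{-12}\xi^{-4}+C\le A\qquad(R\le|\xi|\le R/\vartheta).
\]
So it holds everywhere. The laws of $v$ and $w$, multiplied by $\zeta$, therefore have $C^4$ densities. By dominated convergence, these converge uniformly to $\zeta$ times the $N(0,1/2)$ density, so they are positive near zero for large $k$. Fixing one such $k$ and undoing the scaling and the smooth tilt proves the lemma.
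\end{proof}

\subsubsection{Completion of the proof of Proposition \ref{prop:scalar}}
Let $e^\Lambda$ and $e^{\widetilde\Lambda}$ be the densities from Lemma~\ref{lem:smooth}, on an interval $I$. Near the diagonal of $I^2$, changing variables in (\ref{eq:inv}) gives
\begin{equation}\label{eq:logdens}
\Lambda(a)+\widetilde\Lambda(b)-\Lambda(a')-\widetilde\Lambda(b')=\log\frac{\psi(u)\psi'(u)}{u}.
\end{equation}
Differentiating along a common translation gives $\Lambda'(a)+\widetilde\Lambda'(b)=\Lambda'(a')+\widetilde\Lambda'(b')$. Dividing by $u$, letting $u\to0$ and using (\ref{eq:linear}), we obtain $\widetilde\Lambda''=t\Lambda''$.

Thus $\Lambda'$, $T_1$ and $T_2$ all satisfy $\varphi(a)+t\varphi(b)=\varphi(a')+t\varphi(b')$. At each point of $I$, Lemma~\ref{lem:ode} gives a nontrivial linear relation that their first three derivatives all satisfy. Since $(T_j',T_j'',T_j''')$ is a nonzero multiple of $(1,\omega_j,\omega_j^2)$, this relation is $\partial(\partial-\omega_1)(\partial-\omega_2)\varphi=0$. Hence $\Lambda'\in\operatorname{span}\{1,T_1,T_2\}$ on $I$.

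Consequently $\Lambda(a)$ is a linear combination of $1,T_1(a),T_2(a)$ and one more function, which is $a$ if $\omega_2<0$ and $a^2$ if $\omega_2=0$. Also $\widetilde\Lambda-t\Lambda$ is affine. The conserved terms cancel in (\ref{eq:logdens}). Using $(1+t)(a^2+tb^2)=(a+tb)^2+tu^2$ when $\omega_2=0$, we are left with
\begin{equation}\label{eq:u}
\alpha_1(a-a')+\alpha_2(b-b')+\alpha_3(u^2-\psi(u)^2)=\log\frac{\psi(u)\psi'(u)}{u}.
\end{equation}
When $\omega_2<0$, we have $\alpha_3=0$, and $\alpha_1,\alpha_2$ are the coefficients of the linear terms of $\Lambda,\widetilde\Lambda$. By (\ref{eq:iota}), both sides are analytic functions of $u$ alone. So (\ref{eq:u}) holds for all real $u$.

Let $u\to+\infty$. At each end of the line, $\chi_j$ is affine up to an error that is exponentially small, as is its derivative. Solving $\Psi(\psi(u))=\Psi(u)$ gives $\psi(u)=-\rho u+\Delta$ and $\psi'(u)=-\rho$ up to exponentially small errors, where
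\[
(\rho,\Delta)=\begin{cases}\big(1,\ (\omega_1^{-1}+\omega_2^{-1})\log t\big),&\omega_2<0,\\[2pt] \big(t,\ (1+t)\,\omega_1^{-1}\log t\big),&\omega_2=0.\end{cases}
\]
Up to such errors, the left side of (\ref{eq:u}) is a polynomial in $u$, and the right side is $2\log\rho+\log(1-\Delta/(\rho u))$. The polynomial must be constant, and then $\Delta=0$. This forces $\omega_1=-\omega_2=:\omega$. Since $p$ has mean zero, $p=h_{\kappa,\omega}$.

Now $\Psi$ is even, so $\psi(u)=-u$ and the right side of (\ref{eq:u}) vanishes. As $u\to+\infty$,
\[
a-a'=u+\omega^{-1}\log t+o(1),\qquad b-b'=-u+\omega^{-1}\log t+o(1),
\]
which gives $\alpha_1=\alpha_2=0$. Hence $\Lambda=C_1-H_0$ and $\widetilde\Lambda=C_2-tH_0$ on $I$, where $H_0(a)=\kappa_1e^{\omega a}+\kappa_2e^{-\omega a}$.

It remains to extend this beyond $I$. The measures $P^\circ=e^{H_0-C_1}P$ and $Q^\circ=e^{tH_0-C_2}Q$ equal Lebesgue measure on $I$. Enlarge $I$ to a maximal open interval with this property, and suppose that it has a finite endpoint $s$. Both $P^\circ\otimes Q^\circ$ and planar Lebesgue measure are $\iota$-invariant.

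For $b\in I$ close to $s$, (\ref{eq:linear}) and $t>1$ show that $\iota(s,b)\in I^2$. So $P^\circ\otimes Q^\circ$ is Lebesgue measure near $(s,b)$, and $P^\circ$ is Lebesgue measure near $s$. For $a\in I$ close to $s$, the first coordinate of $\iota(a,s)$ is close to $s$ and the second lies in $I$. So $Q^\circ$ is also Lebesgue measure near $s$, contradicting maximality. Thus $I=\R$. Integrability forces $\kappa_1,\kappa_2>0$, and (iii) follows. \qed

\subsection{Proofs in Section \ref{sec:results}}
\begin{proof}[Proof of Theorem \ref{thm:main}]
In case (a) the two likelihoods are proportional, so the posteriors agree. Cases (b) and (c) were checked in Section~\ref{sec:example}.

Conversely, assume mean-equivalence. The product of the two likelihoods of a context is bounded and $\cG$-measurable. By Lemma~\ref{lem:balance}, the laws of $f(x)$ under $F^D$ and of $g(x)$ under $G^D$ are therefore balanced, for every $x$ and every $D$, including the empty context. We apply Proposition~\ref{prop:scalar} to all these pairs.

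Suppose first that (i) always holds. Then $f(x)$ and $g(x)$ have the same support, on which $(q/p)(y-\cdot)$ is constant. So $G^D$ can be computed with $p$ in place of $q$. Let $Z_F(D)=\int\prod_ip(y_i-f(x_i))\,dF$, and define $Z_G$ likewise, also with $p$. The ratio $Z_F(D\cup(x,y))/Z_F(D)$ depends only on the law of $f(x)$ under $F^D$, so it equals the same ratio for $G$. By induction, $Z_F=Z_G$. The integrands form a multiplicative class generating the $\sigma$-field of the evaluations. Hence $F=G$, and (a) holds.

Otherwise $q\propto p^t$ with $t\ne1$, the density $p$ is Gaussian or a hyperbola density, and $F$ is not a point mass. Since $\ell-\tl$ is now not periodic, alternative (i) can occur only for point masses.

\emph{Gaussian noise.} Every posterior law of $f(x)$ is Gaussian. Fix $x_1,\ldots,x_k$ and let
\[
K(y_1,\ldots,y_k)=\log\int\exp\Big\{\sigma^{-2}\sum_i\big(y_if(x_i)-f(x_i)^2/2\big)\Big\}\,dF.
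\]
Each $\partial_i^3K$ is a multiple of a third posterior cumulant of $f(x_i)$, so it vanishes identically. Thus $K$ is a polynomial. Marcinkiewicz's theorem, applied along lines, shows that $(f(x_i))_{i\le k}$ is Gaussian under the posterior with all $y_i=0$. Its prior law is a finite measure whose density relative to this Gaussian law is the exponential of a quadratic, so it is Gaussian too.

Hence $F$, and likewise $G$, is a Gaussian process. The empty context gives a common mean and $C_G(x,x)=C_F(x,x)/t$. For the context $(x',y)$, the slope of $M_{F,p}$ in $y$ is $C_F(x,x')/(C_F(x',x')+\sigma^2)$. Equating the two slopes gives $C_G=C_F/t$, which is (b).

\emph{Hyperbola noise.} Rescale so that $\omega=1$. Choose $x_0$ such that $A=f(x_0)$ is not constant, fix $x$, and put $B=f(x)$. We claim that
\begin{equation}\label{eq:trichotomy}
\text{$B-A$ is constant, or $B+A$ is constant, or $B$ is independent of $A$.}
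\end{equation}
Two observations at $x$ have likelihood proportional to $\exp(-\eta_1e^B-\eta_2e^{-B})$. Every $\eta$ in the connected open set $\Omega=\{\eta\in(0,\infty)^2:\eta_1\eta_2>\kappa^2\}$ arises in this way. The posterior is equivalent to the prior, so $A$ is not constant under it and (iii) applies. Thus the measure $\E[\exp(-\eta_1e^B-\eta_2e^{-B});A\in da]$ has density
\[
W(a,\eta)=\exp\{-c_0(\eta)-c_+(\eta)e^a-c_-(\eta)e^{-a}\},\qquad c_\pm>0.
\]
The coefficients are smooth in $\eta$. Indeed, the integrals of $1,e^a,e^{-a}$ against $W$ are smooth in $\eta$, and they determine $(c_0,c_+,c_-)$ smoothly. This is because they form the negative gradient of $\int W\,da$, a function of $(c_0,c_+,c_-)$ with positive definite Hessian.

Write $\partial_j=\partial/\partial\eta_j$ and $\beta_j=-\partial_j\log W$. Under the posterior, $\beta_1$ and $\beta_2$ are the conditional means of $e^B$ and $e^{-B}$ given $A=a$. Since $e^Be^{-B}=1$, we have $\partial_1\partial_2W=W$, that is,
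\begin{equation}\label{eq:KG}
\beta_1\beta_2-\partial_1\partial_2(c_0+c_+e^a+c_-e^{-a})=1.
\end{equation}
The coefficients of $e^{\pm2a}$ give $\partial_1c_\pm\,\partial_2c_\pm=0$. Near each point of a dense set, one factor vanishes identically, so $\partial_1\partial_2c_\pm=0$ on $\Omega$. The coefficients of $e^{\pm a}$ then give
\[
\partial_1c_\pm\,\partial_2c_0+\partial_2c_\pm\,\partial_1c_0=0.
\]

If both $c_\pm$ are constant, the posterior law of $A$ does not depend on $\eta$. Uniqueness of Laplace transforms then makes $A$ and $B$ independent. Otherwise, on some open set, one of $c_\pm$ has one nonvanishing partial derivative, and its other partial derivative is zero. The last display shows that a partial derivative of $c_0$ vanishes there, so (\ref{eq:KG}) becomes $\beta_1\beta_2=1$. Equality in the conditional Cauchy--Schwarz inequality gives $e^B=\beta_1(A)$ almost surely. Moreover, $\beta_1,\beta_2\in\operatorname{span}\{e^{-a},1,e^a\}$ have product one, so each is a multiple of one of these three functions. This proves (\ref{eq:trichotomy}).

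The three alternatives in (\ref{eq:trichotomy}) are mutually exclusive. By continuity of the paths, each holds on a closed set of $x$. Since $\cX$ is connected and the first holds at $x_0$, it holds everywhere. So $f$ is a random intercept, and likewise $g$. They have the same mean function, and (iii) for the empty context gives (c).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:calibration}]
Part (i) holds because Theorem~\ref{thm:main} gives $G^D=F^D$. For (ii), every subsequence has a further subsequence along which $G_k\to G$ weakly and $q_k\to q$ uniformly, where $(G,q)$ is a model. Along it, $G_k^D\to G^D$ weakly, and $M_{G_k,q_k}\to M_{G,q}$ pointwise by the moment bound. Fatou's lemma gives $\cE_n(G,q)=0$ for all $n\in\cN$. Hence $G^D=F^D$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:single}]
Let $\varrho(x,y)=\int p(y-f(x))\,F^D(df)$ be the predictive density. Bayes' formula gives $V\varrho=\int\nabla f(x)\,p(y-f(x))\,F^D(df)$. Differentiation under the integral then shows that
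\[
\sigma^2\partial_y\varrho=U\varrho,\qquad\nabla_x\varrho+\partial_y(V\varrho)=0.
\]
The first identity is Tweedie's formula. Together they give $\sigma^2\nabla_x\log\varrho=-UV-\sigma^2\partial_yV$. Differentiating in $y$ proves (\ref{eq:pde}), and integrating by parts against $\zeta$ proves (\ref{eq:sigma}).

Suppose that the denominator vanishes for all $D$ and $\zeta$. Then $V$ is affine in $y$ and bounded, hence constant in $y$. Integrating $V\varrho$ over $y$ gives $V=\nabla m_D$, where $m_D(x)=\int f(x)\,F^D(df)$. By the second identity, $\varrho(x,y+m_D(x))$ does not depend on $x$. Gaussian convolution is injective, so the law of $f(x)-m_D(x)$ under $F^D$ does not depend on $x$ either.

Let $\bar f(x)$ be the essential supremum of $f(x)$, which is the same under $F$ and $F^D$. Comparing suprema shows that $\bar f-m_D$ is constant. Hence the law of $f_0(x)=f(x)-\bar f(x)$ under $F^D$ does not depend on $x$, and $f_0$ is defined without reference to $D$. Take $D$ to consist of $n-1$ copies of $(x_0,y_0)$. Then
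\[
\E\big[(f_0(x)^j-f_0(x_0)^j)\,p(y_0-f(x_0))^{n-1}\big]=0\quad\text{for all }y_0\text{ and }j=1,2.
\]
Deconvolving again gives $\E[f_0(x)^j\mid f(x_0)]=f_0(x_0)^j$ for $j=1,2$. So $f_0(x)=f_0(x_0)$ almost surely, and $f$ is a random intercept.

Finally, let $f=f_*+\theta$ with $\theta\sim P$. We use the standard device of averaging two replicas. Let $Q$ be the law of $\bar\theta=(\theta_1+\theta_2)/2$ under the probability measure proportional to $\exp\{-n(\theta_1-\theta_2)^2/(4\sigma^2)\}P(d\theta_1)P(d\theta_2)$. For each residual $r$,
\[
(r-\theta_1)^2+(r-\theta_2)^2=2(r-\bar\theta)^2+\tfrac12(\theta_1-\theta_2)^2.
\]
Therefore, at length $n$, the posterior for intercept law $Q$ and noise variance $\sigma^2/2$ is the law of the average of two independent draws from the original posterior. It has the same mean and half the variance. The bound $L$ is preserved by convexity.
\end{proof}

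\end{document}
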